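# How Much of Differential Privacy Can Be Built from Crowds?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehrke, Hay, Lui and Pass showed that a crowd-blending private mechanism becomes differentially private when it is run on a random sample. We ask the converse question: which differentially private tasks can be solved by adaptively composing such releases, and with how much data?

We first prove that every $(k,\epsilon)$-crowd-blending private mechanism with $k\ge2$ can be simulated from one histogram with small counts suppressed, up to a factor $e^{6\epsilon}$ per row. We then determine the cost of finding an approximate median over $N$ ordered points. One release needs $\Theta(\log N)$ rows. A constant number of adaptive releases needs $\Theta(\log\log N)$ rows, and further releases do not help. If each row holds $m$ independent records, the cost is $\Theta(\log^{(m+1)}N)$, the $(m+1)$-fold iterated logarithm. Crowd-blending thus generates an infinite strict hierarchy between pure and approximate differential privacy, and no level of it reaches the known $\log^*N$ rate. Up to a logarithmic factor, the lower bound also holds when rows are reused and every use is counted.

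## 1 Introduction

Private data analyses are usually assembled from a few trusted components, whose guarantees are combined by composition theorems. It is therefore useful to know what a given set of components can accomplish.

The standard guarantee, differential privacy [DMNS06], has a pure form ($\delta=0$) and an approximate form ($\delta>0$), and their power is very different. Finding an approximate median of a distribution on $N$ ordered points takes $\Theta(\log N)$ samples with pure privacy. With approximate privacy it takes between $\Omega(\log^*N)$ and $\widetilde O(\log^*N)$ samples [BNS13, BNSV15, CLN+23]. For the related task of learning thresholds, the exact order at inverse-polynomial $\delta$ is now known [YDL26].

**Privacy from Crowds.** Gehrke, Hay, Lui and Pass [GHLP12] proposed a broad class of components. A mechanism is *crowd-blending private* if every individual in the database either is nearly ignored or belongs to a crowd of $k$ individuals whom the mechanism can hardly tell apart. The class contains all pure differentially private mechanisms, histograms with small counts suppressed, and the safe form of $k$-anonymization of [LQS11]. The main theorem of [GHLP12] turns any member of the class, run on a random sample, into an approximately differentially private algorithm. Such algorithms can then be composed.

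In this paper we ask whether this method is *complete*. If a task can be solved with differential privacy, can it be solved from comparable data by a sequence of crowd-blending releases? To our knowledge, the only sample lower bounds available for this method were those it inherits from approximate differential privacy, such as $\Omega(\log^*N)$ for the median.

### 1.1 From Crowds to Histograms

Blending need not be transitive, so the definition appears to allow overlapping crowds, such as "everyone within distance one of me". We show that overlapping crowds add very little. Join two data values when they blend. If a connected component of this graph is not a clique, then all individuals in it can be deleted at an average privacy cost of $6\epsilon$ each, however large their crowds are. The remaining components behave like the bins of a histogram.

It follows that a single release is no better than pure privacy for the median. It also follows that identifying a line in $\mathbb F_q^2$ from random points on it costs $\Omega(\log q)$ rows with any number of releases, although the cost under approximate privacy does not depend on $q$. Section 3 contains these results.

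### 1.2 A Hierarchy between Pure and Approximate Privacy

Composition does help for the median. So does letting each row hold $m$ independent records, so that crowds are formed by $m$-tuples. Our main theorem measures both effects. In the table, $k\ge2$, $\epsilon>0$ and $m$ are fixed.

| Access to the data | Rows needed for a median | Source |
|---|---|---|
| Pure differential privacy | $\Theta(\log N)$ | see [BNSV15] |
| One crowd-blending release, $m=1$ | $\Theta(\log N)$ | Proposition 7 |
| Any number of releases, $m=1$ | $\Theta(\log\log N)$ | Theorem 11 |
| Any number of releases, general $m$ | $\Theta(\log^{(m+1)}N)$ | Theorem 11 |
| Approximate differential privacy | $\widetilde\Theta(\log^*N)$ | [BNSV15, CLN+23] |

Each additional record per row is worth exactly one more logarithm. The lower bounds place no limit on computation. They apply in particular to algorithms assembled from pure private mechanisms and thresholded histograms in the style of [KKMN09], provided that bins holding a single row are hidden.

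When $m$ is unbounded, known results recover approximate privacy. An approximately private algorithm for a statistical task with finitely many outputs can be made replicable with polynomially more samples [BGH+23], and its answer can then be read from a histogram of rows, as in [GKM21]. Our theorem shows that no fixed $m$ is enough. The upper bound is in Section 4 and the lower bound is in Section 5.

### 1.3 Techniques and Earlier Work

Two ideas come from Bun, Nissim, Stemmer and Vadhan [BNSV15]. Their algorithm recurses on the lengths of common prefixes of pairs, which would double the row size for each logarithm gained. We resample one record at a time, which increases the row size by one. Their lower bound builds hard databases from strings that agree with a random string on prescribed prefixes. We use an i.i.d. version of this construction.

Our analysis has to be different, since protocols in our model can learn an unbounded amount of information about the distribution. We measure their success in a Carleson norm, a standard tool of harmonic analysis [Car62]. The main step is an $L^2$ inequality saying that the law of $m$ records is nearly dominated by a martingale.

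Lines over finite fields were used to separate pure from approximate privacy in [FX14]. Lui and Pass [LP15] develop the idea of crowds in another direction, by giving outliers stronger protection. The cost of working with restricted sets of private primitives is studied for the selection problem in [AFN+26].

## 2 Preliminaries and Known Privacy Notions

A database is a finite multiset of *rows* from a finite universe $X$. Mechanisms have countably many outputs. We write $Z\approx_\epsilon Z'$ if the probabilities of every event under $Z$ and $Z'$ are within a factor $e^\epsilon$. We put $x_+=\max\{x,0\}$ and $\log x=\max\{1,\log_2x\}$, and $\log^{(j)}$ is the $j$-fold iterate of $\log$. For a distribution $p$ and a function $F$, we write $pF$ or $p(F)$ for the expectation.

**Definition 1** ([GHLP12])**.** Values $t,t'\in X$ *blend*, written $t\sim t'$, if $San(D\cup\{t\})\approx_\epsilon San(D\cup\{t'\})$ for all databases $D$. The mechanism $San$ is **$(k,\epsilon)$-crowd-blending private** if $San(D)\approx_\epsilon San(D\setminus\{t\})$ whenever $t\in D$ blends with fewer than $k$ rows of $D$, counting itself.

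The property survives decreasing $k$ or increasing $\epsilon$. We use two examples from [GHLP12].

- For a partition $\Pi$ of $X$, let $Hist_{\Pi,k}(D)$ list the blocks that contain at least $k$ rows of $D$, with their counts. This is $(k,0)$-crowd-blending private.
- A mechanism is *$\epsilon$-differentially private* if $San(D)\approx_\epsilon San(D\setminus\{t\})$ always holds. It is then $(k,\epsilon)$-crowd-blending private for every $k$.

The second example covers algorithms that take a sequence of exactly $s$ rows and are $\epsilon$-private under replacement of one row. Pad the database to size at least $s$ with default rows, and pass $s$ random rows in random order to the algorithm. The sequences obtained from $D$ and $D\setminus\{t\}$ can be coupled to differ in at most one position.

One such algorithm is the exponential mechanism [MT07]. Given $M$ candidates whose scores change by at most $1$ under replacement, it is $\epsilon$-private, and with probability at least $1-\beta$ it selects a score within $(2/\epsilon)\ln(M/\beta)$ of the best.

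**Definition 2** (Crowd-blending protocol)**.** Let $P$ be an unknown distribution on a finite set $\Omega$ of *records*, and let $X=\Omega^m$. A **$(k,\epsilon)$-protocol with row size $m$** is a randomized algorithm that works in rounds. In each round it adaptively chooses an integer $s\ge1$ and a $(k,\epsilon)$-crowd-blending private mechanism on $X$. It receives the output of that mechanism on $s$ new independent rows with law $P^{\otimes m}$. It has **cost** at most $n$ if the numbers $s$ sum to at most $n$, whatever answers it receives.

**Definition 3.** A point $y$ is an **approximate median** of a distribution $P$ on $[N]$ if $P(x\le y)\ge1/4$ and $P(x\ge y)\ge1/4$. An algorithm *finds medians* if, for every $P$, it outputs such a point with probability at least $2/3$.

## 3 The Structure of Crowd-Blending Private Mechanisms

The *blending graph* of a mechanism has vertex set $X$ and joins values that blend.

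**Theorem 4** (Crowd-blending privacy ⇒ simulation from a histogram)**.** *Let $San$ be $(k,\epsilon)$-crowd-blending private with $k\ge2$, and let $\Pi$ be the partition of $X$ into components of its blending graph. Fix a representative of each component. Form $D^*$ from $D$ by keeping only the rows in components that are cliques and contain at least $k$ rows, and replacing each kept row by its representative. Then*
$$San(D)\approx_{6\epsilon|D|}San(D^*).$$
*In particular, $San(D)\approx_{6\epsilon|D|}Sim(Hist_{\Pi,k}(D))$ for some algorithm $Sim$.*

The work lies in the components that are not cliques. There we can empty the neighborhood of one vertex, and then walk the rows one at a time to places where they are alone.

**Lemma 5** (Overlapping crowds can be deleted)**.** *Let $San$ be as in Theorem 4, and let $\Gamma$ be a component that is not a clique. If $D'$ is obtained from $D$ by deleting all $r$ of its rows in $\Gamma$, then $San(D)\approx_{6\epsilon r}San(D')$.*

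*Proof.* Since $\Gamma$ is connected and not complete, it contains $u\sim x\sim v$ with $u\not\sim v$. Replace each row $t$ that blends with $v$ by $u$, following $t\sim v\sim x\sim u$. This costs at most $3\epsilon$ per row. Afterwards no row blends with $v$.

Suppose that some row remains in $\Gamma$. Let $U$ be the set of vertices of $\Gamma$ that blend with a current row. It is nonempty and omits $v$, so there is an edge $y\sim y'$ with $y\in U$ and $y'\notin U$. Take a row $t\sim y$ and replace it by $y'$, at cost $2\epsilon$. The new row blends with no other row, so Definition 1 lets us delete it at cost $\epsilon$.

The net effect is to delete $t$, and still no row blends with $v$. Repeating this step removes all $r$ rows at a further cost of $3\epsilon r$. □

*Proof of Theorem 4.* Apply Lemma 5 to each component that is not a clique. In a clique with fewer than $k$ rows, delete the rows one by one at cost $\epsilon$ each. In the other cliques, replace each row by the representative at cost $\epsilon$. Finally, $D^*$ is determined by $Hist_{\Pi,k}(D)$. □

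Our lower bounds use the following consequence. It compares the true law $p$ of a row with a reference law $\mu$.

**Lemma 6** (The effect of one round)**.** *Let $San$ be $(2,\epsilon)$-crowd-blending private and let $s\ge1$. There are a partition $\Pi$ of $X$ and output distributions $\nu_{\mathcal S}$, indexed by the sets $\mathcal S\subseteq\Pi$ with $|\mathcal S|\le s/2$, with the following property. For all distributions $p,\mu$ on $X$, all $c\ge1$, and all $[0,1]$-valued functions $\varphi$ of the output,*
$$\mathbb E_{D\sim p^{\otimes s}}\,\varphi(San(D))\le 2s^2\sum_{B\in\Pi}\big(p(B)-c\mu(B)\big)_+^2+(2e^{6\epsilon})^s\sum_{\mathcal S}\nu_{\mathcal S}(\varphi)\prod_{B\in\mathcal S}\min\{1,2cs\mu(B)\}^2 .$$

*Proof.* Take $\Pi$ and $Sim$ from Theorem 4 with $k=2$. Let $\mathcal S(D)$ be the set of blocks holding at least two rows. At most $\binom{s}{|\mathcal S|}\le2^s$ histograms have support $\mathcal S$ and total count at most $s$. Let $\nu_{\mathcal S}$ be the uniform mixture of the outputs of $Sim$ on these histograms. For every $D$ of size $s$,
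$$\mathbb E\,\varphi(San(D))\le(2e^{6\epsilon})^s\,\nu_{\mathcal S(D)}(\varphi).$$

Call $B$ *bad* if $p(B)>2c\mu(B)$, in which case $p(B)\le2(p(B)-c\mu(B))$. Two rows share a bad block with probability at most $\binom s2\sum_{B\text{ bad}}p(B)^2$, which is at most the first term.

Now let $\mathcal S$ contain no bad block. For each $B\in\mathcal S$ with $sp(B)<1$, choose two rows to fall in $B$, using different rows for different blocks. A union bound over these choices gives
$$\Pr[\mathcal S(D)=\mathcal S]\le\prod_{B\in\mathcal S}\min\{1,sp(B)\}^2\le\prod_{B\in\mathcal S}\min\{1,2cs\mu(B)\}^2 .$$
Summing over $\mathcal S$ gives the second term. □

### 3.1 Two Tasks Where Crowds Do Not Help

Fix $k\ge2$ and $\epsilon>0$. The exponential mechanism matches both of the lower bounds below.

**Proposition 7** (One release)**.** *If a $(k,\epsilon)$-crowd-blending private mechanism on $[N]$ finds medians from $n$ samples, then $n=\Omega(\log N)$.*

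*Proof.* On $n$ copies of $x$, the mechanism outputs $x$ with probability at least $2/3$. For points $x$ in one clique component, these output laws are within a factor $e^{\epsilon n}$ of one another. Hence every such component has at most $b=\frac32e^{\epsilon n}$ points.

Let $P$ be uniform on an interval $J$ of length $L=\lceil3n^2b\rceil$. With probability at least $5/6$, no two samples share a clique component, and then $D^*=\emptyset$. Theorem 4 gives $\Pr[San(\emptyset)\in J]\ge\frac12e^{-6\epsilon n}$. Taking disjoint intervals yields $\lfloor N/L\rfloor\le2e^{6\epsilon n}$. □

**Proposition 8** (Lines)**.** *Let $P$ be uniform on an unknown non-vertical line in $\mathbb F_q^2$. A $(k,\epsilon)$-protocol with row size $1$ that outputs the line with probability at least $2/3$ has cost $\Omega(\log q)$. With row size $2$, cost $O(k)$ suffices.*

*Proof.* For row size $2$, use one histogram that groups pairs of distinct points by the line they span, with all pairs of equal points in one extra block.

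For row size $1$, choose the line uniformly, and let $V(n)$ be the supremum of the average success probability at cost at most $n$. A protocol that stops at once succeeds with probability at most $q^{-2}$.

Let $\mu$ be uniform on $\mathbb F_q^2$. The values of a random affine function are uniform and pairwise independent, so $\mathbb E\,(P(B)-\mu(B))^2\le\mu(B)/q$ for every $B$. Apply Lemma 6 to a first round of $s$ rows, with $c=1$ and with $\varphi$ the success probability of the rest of the protocol. Since $\prod_B(1+2s\mu(B))\le e^{2s}$, the average success probability is at most
$$2s^2/q+(2e^{6\epsilon+2})^s\,V(n-s).$$
By induction, $V(n)\le(4e^{6\epsilon+2})^n/q$. □

## 4 Finding Medians with Crowds of Tuples

**Proposition 9.** *For fixed $k$, $\epsilon>0$ and $m\ge1$, there is a $(k,\epsilon)$-protocol with row size $m$ that finds medians on $[N]$ in $O(1)$ rounds at cost $O(\log^{(m+1)}N)$.*

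We solve a more general problem that is suited to recursion. An *$\alpha$-net* for a distribution on an ordered set is a set that meets every interval of mass at least $\alpha$.

**Lemma 10** (Nets for statistics of $j$ records)**.** *Let $1\le j\le m+1$, $\alpha,\beta\in(0,1)$, and $f:\Omega^j\to[M]$. There is a $(k,\epsilon)$-protocol with row size $m$, $O(1)$ rounds and cost $O(\log^{(m+2-j)}M)$ that outputs $O(1)$ points. With probability at least $1-\beta$, they form an $\alpha$-net for the law $\nu$ of $f$ under $P^{\otimes j}$. The constants depend only on $k,\epsilon,m,\alpha,\beta$.*

Think of the values of $f$ as leaves of a binary tree. A histogram finds the heavy nodes at any given depth, so the difficulty is to choose the depths. We find them recursively, by looking at where the value of $f$ branches off when one argument is resampled.

*Proof.* We use downward induction on $j$.

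*The case $j=m+1$.* Two rows supply one sample from $\nu$. Take $s=O(\log M)$ samples $v_1,\dots,v_s$. For each multiple $q\in(0,1)$ of $\alpha/4$, select $y_q\in[M]$ by the exponential mechanism with parameter $\epsilon\alpha/4$ and score
$$-\max\big\{0,\ \#\{i:v_i<y\}-qs,\ qs-\#\{i:v_i\le y\}\big\}.$$
Together these selections are $\epsilon$-differentially private. The best score is $0$. By the utility guarantee and Hoeffding's inequality, with probability at least $1-\beta$ every $y_q$ satisfies $\nu(x<y_q)\le q+\alpha/8$ and $\nu(x\le y_q)\ge q-\alpha/8$.

If an interval has mass at least $\alpha$ and the mass to its left is $c$, it then contains $y_q$ for any of our values $q\in[c+\alpha/4,c+\alpha/2]$. So the points $y_q$ form an $\alpha$-net.

*The protocol for $j\le m$.* Regard $[M]$ as an initial segment of $\{0,1\}^h$ in lexicographic order, where $h=\lceil\log M\rceil$. Put $\eta=\alpha^{2^j}/(j+2)$. For $i\in[j]$, let $g_i(x_1,\dots,x_j,x')$ be the length of the longest common prefix of $f(x_1,\dots,x_j)$ and the value obtained when $x_i$ is replaced by $x'$. This is a statistic of $j+1$ records with $h+1$ possible values.

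1. Recursively find an $\eta$-net for each $g_i$, with failure probability $\beta/(2j)$. Let $T'$ be the union of these nets, and put $\Lambda=(\{0,h\}\cup T'\cup(T'+1))\cap[0,h]$.
2. For each $a\in\Lambda$, release a histogram with threshold $k$. The block of a row is given by the first $a$ bits of $f$, applied to the row's first $j$ records. Call the reported prefixes, and the empty prefix, *found*. With $O(1)$ rows, all prefixes with length in $\Lambda$ and mass at least $\eta$ are found, except with probability $\beta/2$.
3. Let $T$ consist of the smallest and largest extension of each found prefix. Output $T\cap[M]$.

The cost is $O(\log^{(m+1-j)}(h+1))=O(\log^{(m+2-j)}M)$.

*Correctness.* Assume that steps 1 and 2 succeed, and let $J$ be a nonempty interval that avoids $T$. Let $v$ be the longest found prefix shared by all of $J$, and let $a$ be its length. Then $a<h$, since otherwise $J=\{v\}\subseteq T$. Let $b$ be the next element of $\Lambda$.

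No point of $J$ has a found prefix of length $b$. Otherwise $J$, which avoids both extreme extensions of that prefix, would lie between them, contradicting the choice of $v$. Let $S\subseteq\Omega^j$ consist of the tuples whose value extends $v$ and has a length-$b$ prefix of mass below $\eta$. Then $\sigma:=P^{\otimes j}(S)\ge\nu(J)$, and it suffices to show that $\sigma<\alpha$.

If $b=a+1$, then $\sigma\le2\eta<\alpha$. Otherwise $[a,b-1]$ avoids $T'$, so $\Pr[a\le g_i<b]<\eta$ for each $i$. Draw $x,x'\sim P^{\otimes j}$ independently, and change $x$ into $x'$ one coordinate at a time. By $j$ applications of Cauchy–Schwarz, all $2^j$ coordinatewise mixtures of $x$ and $x'$ lie in $S$ with probability at least $\sigma^{2^j}$. On this event, one of two things happens:

- The values $f(x)$ and $f(x')$ share a length-$b$ prefix of mass below $\eta$. This has probability at most $\eta$.
- At some step, the longest common prefix of the two consecutive values has length in $[a,b-1]$. This has probability at most $j\eta$.

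Thus $\sigma^{2^j}\le(j+1)\eta<\alpha^{2^j}$. □

*Proof of Proposition 9.* Apply Lemma 10 to the identity function with $j=1$, $\alpha=1/3$ and $\beta=1/6$. The points $y$ with $\min\{P(x\le y),P(x\ge y)\}\ge1/3$ form an interval of mass at least $1/3$, so the net contains one of them. Now take $O(1)$ new records $x_i$, one per row, and run the exponential mechanism over the net with score $\min\{\#\{i:x_i\le y\},\#\{i:x_i\ge y\}\}$. By Hoeffding's inequality, it returns an approximate median except with a further probability $1/6$. □

## 5 The Main Theorem

We now show that no protocol improves on Proposition 9.

**Theorem 11** (One logarithm per record)**.** *Let $k\ge2$, $\epsilon>0$ and $m\ge1$. If a $(k,\epsilon)$-protocol with row size $m$ and cost $n$ finds medians on $[N]$, then*
$$\tfrac23\log^{(m)}N\le7^m(m!)^2\,\big(4e^{6\epsilon+4}\,m!\big)^n .$$
*Consequently, for fixed $k,\epsilon,m$, the optimal cost is $\Theta(\log^{(m+1)}N)$.*

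The proof uses a random sequence of about $\log^{(m)}N$ distributions that close in on a point. A fixed answer is correct for only $O(m)$ of them on average. We show that each row multiplies this number by at most a constant.

**The hard distributions.** Fix $H\ge1$. Let $\Omega_1=\{0,1\}^H$ and $\Omega_i=\{0,1\}^{|\Omega_{i-1}|}$. We order $\Omega_i$ lexicographically and identify it with $\{0,\dots,|\Omega_i|-1\}$. For a string $u$, let $[u]_a$ be the interval of strings that agree with $u$ on the first $a$ bits.

Choose $w=(w_1,\dots,w_m)$ uniformly from $\Omega_1\times\dots\times\Omega_m$. For each *time* $\ell\in\{0,\dots,H\}$, define intervals $I^i_\ell$ and distributions $P^i_\ell$ as follows.

- $I^1_\ell=[w_1]_\ell$, and $P^1_\ell$ is uniform on $I^1_\ell$.
- For $i\ge2$, $I^i_\ell=[w_i]_{a}$ with $a=\min I^{i-1}_\ell$. To sample from $P^i_\ell$, draw $z\sim P^{i-1}_\ell$ and then draw uniformly from $[w_i]_z$.

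By induction, $P^i_\ell$ is supported in $I^i_\ell$, and $I^i_{\ell+1}\subseteq I^i_\ell$. The protocol will be run on $P^m_\ell$, all of whose approximate medians lie in $I^m_\ell$. We write $X=\Omega_m^m$ for the universe and $p_\ell=(P^m_\ell)^{\otimes m}$ for the law of a row.

The *box* $I^1_\ell\times\dots\times I^m_\ell$ contains $w$, and every point of this box generates the same box at time $\ell$. The boxes therefore form nested partitions and define a filtration $(\mathcal F_\ell)$. For a box $Q$, let $\mathbb E_Q$ denote expectation given $w\in Q$. Under this conditioning the $w_i$ are independent and uniform on the sides of $Q$. For $m\ge2$, the box does not in general determine $p_\ell$.

**The norm.** A *process* is a sequence $\varphi=(\varphi_\ell)$ of nonnegative functions of $w$, not necessarily adapted. Its Carleson norm is
$$\|\varphi\|=\max_{\ell_0}\ \max_{Q\text{ a box at time }\ell_0}\ \mathbb E_Q\sum_{\ell\ge\ell_0}\varphi_\ell .$$
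This is monotone, subadditive and positively homogeneous. Let $Q$ be a box at time $\ell_0$, and let $\tau\ge\ell_0$ be a stopping time, possibly infinite. Conditioning on the box at time $\tau$ gives
$$\mathbb E_Q\sum_{\ell\ge\tau}\varphi_\ell\le\|\varphi\|\,\Pr\nolimits_Q[\tau<\infty].\tag{1}$$

We need three lemmas. The first handles protocols that use no data.

**Lemma 12** (A fixed answer is rarely correct)**.** *For every $y\in\Omega_m$, we have $\|\mathbf 1[y\in I^m_\ell]\|\le m+1$.*

*Proof.* We claim that $\Pr[y\in I^i_{\ell+s}\mid\mathcal F_\ell]\le2^{i-1-s}$ for all $y\in\Omega_i$. This is clear for $i=1$.

For $i\ge2$, condition on $\mathcal F_\ell$, and put $a=\min I^{i-1}_\ell$ and $a'=\min I^{i-1}_{\ell+s}$. Since $a'\in I^{i-1}_{\ell+s}$, induction gives $\Pr[a'=a+d]\le2^{i-2-s}$ for each $d\ge0$. This event is independent of $w_i$. When it occurs, $y\in I^i_{\ell+s}$ requires $d$ uniform bits of $w_i$ to agree with $y$. Summing $2^{-d}\cdot2^{i-2-s}$ over $d$ proves the claim.

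Finally, $\sum_{s\ge0}\min\{1,2^{m-1-s}\}=m+1$. □

The second lemma says that if the law of a row evolves as a martingale, then being told a heavy block is worth only a bounded factor. The number of blocks does not matter.

**Lemma 13** (Heavy blocks of a martingale)**.** *Let $(\mu_\ell)$ be a martingale of probability distributions on $X$. Let $B$ range over disjoint subsets of $S\subseteq X$, and let $\varphi^B$ be processes of norm at most $K$. For all $\gamma_0,\gamma,L>0$,*
$$\Big\|\mathbf 1[\mu_\ell(S)\le\gamma_0]\sum_B\mathbf 1[\mu_\ell(B)\ge\gamma]\,\varphi^B_\ell\Big\|\le\frac{\gamma_0}{\gamma}K,\tag{2}$$
$$\Big\|\sum_B\min\{1,L\mu_\ell(B)\}^2\,\varphi^B_\ell\Big\|\le2LK.\tag{3}$$

*Proof.* Fix a box $Q$ at time $\ell_0$. Let $\tau$ be the first time $\ell\ge\ell_0$ with $\mu_\ell(S)\le\gamma_0$. Let $\tau_B$ be the first time $\ell\ge\tau$ with $\mu_\ell(B)\ge\gamma$. The term of $B$ in (2) vanishes for $\ell_0\le\ell<\tau_B$. By optional stopping,
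$$\gamma\sum_B\Pr\nolimits_Q[\tau_B<\infty]\le\sum_B\mathbb E_Q\big[\mu_\tau(B)\mathbf 1[\tau<\infty]\big]\le\gamma_0 .$$
Now (1) gives (2). For (3), take $\gamma_0=1$ and integrate (2), using
$$\min\{1,Lx\}^2=\int_0^{1/L}2L^2\gamma\,\mathbf 1[x\ge\gamma]\,d\gamma .\qquad\square$$

For $m=1$, the laws $p_\ell$ form a martingale. For larger $m$ they do not, and the third lemma supplies a substitute.

**Lemma 14** (The law of $m$ records is nearly dominated by a martingale)**.** *There are probability distributions $\lambda_w$ on $X$ with the following property. Put $\mu_\ell=\mathbb E[\lambda_w\mid\mathcal F_\ell]$ and*
$$R_\ell(F)=(p_\ell F-m!\,\mu_\ell F)_+ .$$
*For every $F:X\to[0,\infty)$ and every box $Q$ at time $\ell_0$,*
$$\mathbb E_Q\sum_{\ell\ge\ell_0}R_\ell(F)^2\le C_m\,\mathbb E_Q\,\lambda_w(F^2),\qquad C_m=7^m(m!)^2 .$$
*In particular, $\|\sum_BR_\ell(\mathbf 1_B)^2\|\le C_m$ for every family of disjoint sets $B\subseteq X$.*

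Here is the idea. The $m$ records of a row follow the string $w_m$ for $z_1,\dots,z_m$ bits. After averaging over $w_m$, the record that follows it longest looks like $w_m$ itself. Only $m-1$ of the numbers $z_i$ then matter, which allows induction.

It remains to bound the error made by averaging. We split this error orthogonally over the bits of $w_m$. Bit $j$ contributes at time $\ell$ only if $j\in I^{m-1}_\ell$, and Lemma 12 says that this is rare.

*Proof.* We will use the martingale form of Carleson's embedding inequality. For a process $\varphi$ and a nonnegative martingale $M$,
$$\mathbb E_Q\sum_{\ell\ge\ell_0}\varphi_\ell M_\ell^2\le\|\varphi\|\,\mathbb E_Q\max_{\ell\ge\ell_0}M_\ell^2\le4\|\varphi\|\,\mathbb E_QM_H^2 .\tag{4}$$
For the first inequality, apply (1) to the first time $\ell\ge\ell_0$ at which $M_\ell^2>x$, and integrate over $x>0$. The second is Doob's inequality.

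We now induct on $m$. For $m=1$, let $\lambda_w$ be the point mass at $w_1$. Then $\mu_\ell=p_\ell$, so the inequality holds with constant $0$.

Let $m\ge2$. Write $w=(w',u)$ with $u=w_m$, and use primes for the objects of the construction with $m-1$ in place of $m$. Thus $I'_\ell=I^{m-1}_\ell$ and $p'_\ell=(P^{m-1}_\ell)^{\otimes(m-1)}$. Suppose that the inequality holds for $m-1$ with constant $C'$.

*The reference law.* To sample from $\lambda_w$, draw $(z_1,\dots,z_{m-1})\sim\lambda'_{w'}$. Draw $x_i$ uniformly from $[u]_{z_i}$, independently for $i<m$, and put $x_m=u$. Then permute the $m$ records uniformly at random.

Symmetrizing $F$ does not change $R_\ell(F)$ and does not increase $\lambda_w(F^2)$, so we assume that $F$ is symmetric. For $z\in\Omega_{m-1}^{m-1}$, let
$$G(z;u)=\mathbb E\,F(x_1,\dots,x_{m-1},u),$$
with the $x_i$ drawn as above. Then
$$\lambda_wF=\lambda'_{w'}G(\cdot\,;u)\qquad\text{and}\qquad\lambda'_{w'}\big(G(\cdot\,;u)^2\big)\le\lambda_w(F^2).\tag{5}$$

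Write $Q=Q'\times I$, where $I$ fixes the first $a_0$ bits of $u$. Let $|\cdot|_2$ be the $L^2$ norm for $u$ uniform in $I$. For $j\ge a_0$, let $E_j$ average over the bits of $u$ after the first $j$. The operators $\Delta_j=E_j-E_{j-1}$, for $j>a_0$, are mutually orthogonal projections. Define
$$g_j(z)=|\Delta_jG(z;\cdot)|_2 .$$
These functions depend on neither $w'$ nor $\ell$. With $Z=\mathbb E_Q\lambda_w(F^2)$, orthogonality and (5) give
$$\sum_{j>a_0}\mathbb E_{Q'}\lambda'_{w'}(g_j^2)\le\mathbb E_Q\,\lambda'_{w'}(G^2)\le Z.\tag{6}$$

*Removing one record.* Fix $w'\in Q'$ and $\ell\ge\ell_0$, and write $I'_\ell=[a,b]$, so that $a\ge a_0$. Draw $z_1,\dots,z_m$ independently from $P^{m-1}_\ell$. Let $z^*$ be their maximum, and let $z^-$ be the tuple that remains when its first occurrence is deleted. As functions of $u$,
$$p_\ell F=\mathbb E_z\big[E_{z^*}G(z^-;\cdot)\big].\tag{7}$$
Indeed, resampling $u$ after position $z^*$ produces a uniform element of $[u]_{z^*}$ and leaves every interval $[u]_{z_i}$ unchanged. Also, summing over the $m$ positions that could be deleted shows that
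$$\mathbb E_z\,g(z^-)\le m\,p'_\ell g\qquad\text{for every }g\ge0.\tag{8}$$

*The average.* Since $I^m_\ell=[u]_a$, equation (5) gives $\mu_\ell F=E_a\mu'_\ell G$. Since $z^*\ge a$, equations (7) and (8) give
$$E_ap_\ell F\le m\,E_a\,p'_\ell G\le m!\,\mu_\ell F+m\,E_aR'_\ell(G).$$
Therefore
$$R_\ell(F)\le m\,E_aR'_\ell(G)+|p_\ell F-E_ap_\ell F|.\tag{9}$$

*The fluctuation.* The function $p_\ell F$ depends only on the first $b$ bits of $u$, so
$$|p_\ell F-E_ap_\ell F|_2^2=\sum_{a<j\le b}|\Delta_jp_\ell F|_2^2 .$$
We have $\Delta_jE_{z^*}=\mathbf 1[j\le z^*]\,\Delta_j$. By (7), the triangle inequality and (8),
$$|\Delta_jp_\ell F|_2\le m\,p'_\ell g_j\le m!\,\mu'_\ell g_j+m\,R'_\ell(g_j).$$

*Summing the errors.* Substitute this bound into (9). Using $(x+y)^2\le2x^2+2y^2$ twice, and the fact that $E_a$ is a contraction, we get
$$|R_\ell(F)|_2^2\le2m^2|R'_\ell(G)|_2^2+4m^2\sum_{j>a_0}R'_\ell(g_j)^2+4(m!)^2\sum_{j>a_0}\mathbf 1[j\in I'_\ell]\,(\mu'_\ell g_j)^2 .$$
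Sum over $\ell\ge\ell_0$ and average over $w'\in Q'$. We bound the three terms using (6).

- The induction hypothesis, applied to $G(\cdot\,;u)$ for each fixed $u$, bounds the first by $2m^2C'Z$.
- The induction hypothesis, applied to each $g_j$, bounds the second by $4m^2C'Z$.
- Lemma 12 gives $\|\mathbf 1[j\in I'_\ell]\|\le m$. By (4) with $M_\ell=\mu'_\ell g_j$, and Jensen's inequality, the third is at most $16m(m!)^2Z$.

The inequality thus holds with constant $c_m(m!)^2$, where $c_1=0$ and $c_m=6c_{m-1}+16m$. We have $c_2=32$, and $16m\le7^{m-1}$ for $m\ge3$. Hence $c_m\le7^m$.

The last assertion of the lemma follows because $\sum_B\lambda_w(B)\le1$. □

The three lemmas now combine through Lemma 6.

*Proof of Theorem 11.* We may assume that $k=2$ and $\log^{(m)}N>1$. Take $H=\lfloor\log^{(m)}N\rfloor$, so that $\Omega_m$ embeds in $[N]$ as an interval.

The *success process* of a protocol is the probability that its output lies in $I^m_\ell$ when it is run on $P^m_\ell$. Put $A=4e^{6\epsilon+4}m!$. We prove by induction on $n$ that at cost at most $n$, this process has norm at most $C_mA^n$.

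By subadditivity we may fix the protocol's first action. If it outputs an answer, Lemma 12 applies, since $m+1\le C_m$. Suppose instead that it runs a mechanism on $s$ rows. For each $(\ell,w)$, apply Lemma 6 with $p=p_\ell$, $\mu=\mu_\ell$ and $c=m!$. With $L=2s\,m!$, the success process is at most
$$2s^2\sum_BR_\ell(\mathbf 1_B)^2+(2e^{6\epsilon})^s\sum_{|\mathcal S|\le s/2}\varphi^{\mathcal S}_\ell\prod_{B\in\mathcal S}\min\{1,L\mu_\ell(B)\}^2 .$$
Here $\varphi^{\mathcal S}$ is the success process of the remaining protocol when the first answer is drawn from $\nu_{\mathcal S}$. That distribution does not depend on $(\ell,w)$. By induction, $\|\varphi^{\mathcal S}\|\le K:=C_mA^{n-s}$.

By Lemma 14, the first term has norm at most $2s^2C_m$. In the second term, write the sum over $|\mathcal S|=r$ as $1/r!$ times a sum over ordered $r$-tuples of distinct blocks. Applying (3) $r$ times bounds its norm by $(2L)^rK/r!$. Moreover,
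$$\sum_{r\le s/2}\frac{(4s\,m!)^r}{r!}\le(m!)^se^{4s}.$$
The success process therefore has norm at most
$$2s^2C_m+(A/2)^sK\le2(A/2)^sK\le C_mA^n ,$$
which completes the induction.

If the protocol finds medians, its success process is at least $2/3$ everywhere, so its norm is at least $\frac23(H+1)$. This proves the stated inequality. Taking logarithms and using Proposition 9 gives the optimal cost. □

### 5.1 The Main Theorem Extended to Reused Rows

Samples drawn repeatedly from one population may overlap, and a curator may run several mechanisms on the same database. A *protocol with reuse* covers both situations. Rows $t_1,t_2,\ldots$ are drawn once, independently from $P^{\otimes m}$. In each round the protocol chooses a mechanism and a nonempty set of indices, and it receives the output on those rows.

The cost is the sum of the sizes of the index sets, so $r$ passes over $s$ rows cost $rs$. The grouping of records into rows stays fixed. We do not require the combined output to be private.

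**Theorem 15** (Reuse saves at most a logarithmic factor)**.** *Fix $k\ge2$, $\epsilon>0$ and $m\ge1$. If a $(k,\epsilon)$-protocol with reuse, row size $m$ and cost $n$ finds medians on $[N]$, then $n\log n=\Omega(\log^{(m+1)}N)$.*

The rounds are no longer independent, so we track the set to which each row is known to belong. Every reported block has two witnesses, which prevents these sets from becoming very small. The factors that Lemma 13 charges for shrinking a set then cancel against the probability that the row lies in it.

*Proof.* Assume that $k=2$ and $n\ge2$, and that all indices lie in $[n]$. Use the same hard distributions, with $(\ell,w)$ uniform.

*Reducing to a sequence of blocks.* Replace every mechanism by its simulation from Theorem 4. For fixed rows, this changes the probability of each transcript by a factor of at most $e^{6\epsilon n}$. After fixing all coins, we obtain a deterministic histogram protocol that succeeds with probability at least $\frac23e^{-6\epsilon n}$.

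The *pattern* of an execution records, for each round, the index set and the groups of indices that share a reported block. Each of the at most $n$ uses of a row is described by an index, a group label in $\{0,\dots,n\}$, and an end-of-round bit. So there are at most $(2n)^{2n}$ patterns. Fix a pattern that occurs together with success with probability at least
$$\rho=\tfrac23e^{-6\epsilon n}(2n)^{-2n}.$$
Number its groups $1,\dots,T$ in order of rounds, where $T\le n$. Choose distinct indices $a_i,b_i$ in group $i$.

On executions with this pattern, the block $B_i$ of group $i$ belongs to a partition $\Pi(B_1,\dots,B_{i-1})$ determined by the earlier blocks. The output is a function $y(B_1,\dots,B_T)$. Extend these functions arbitrarily to sequences that do not occur. Call a sequence of blocks from these partitions *realized* if $t_{a_i},t_{b_i}\in B_i$ for all $i$. At most one sequence is realized. With probability at least $\rho$, one is realized and its output lies in $I^m_\ell$.

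*The known sets are not too small.* Put
$$S_i^-=\bigcap_{j<i,\ a_j=a_i}B_j,\qquad S_i=S_i^-\cap B_i,\qquad\gamma=\frac{\rho}{2n},$$
where an empty intersection is $X$.

Fix $(\ell,w)$ and an index $a$. We can compute a sequence without reading $t_a$, by following a row with index in $\{a_i,b_i\}\setminus\{a\}$ at step $i$. If any sequence is realized, it is this one. In that case $t_a$ lies in $\bigcap_{j:a_j=a}B_j$, a set computed independently of $t_a$. The probability that this happens while the set has $p_\ell$-mass below $\gamma$ is at most $\gamma$.

By a union bound over $a$, the following event $\mathcal E$ has probability at least $\rho/2$: a sequence is realized, its output lies in $I^m_\ell$, and $p_\ell(S_i)\ge\gamma$ for all $i$.

*Fixing the scales.* Call step $i$ *bad* if $p_\ell(S_i)>2m!\,\mu_\ell(S_i)$. Let $r$ be the number of steps before the first bad one, with $r=T$ if there is none. On $\mathcal E$, each $i\le r$ has a power of two $\gamma_i\in[\gamma/(2m!),1]$ such that
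$$\gamma_i/2<\mu_\ell(S_i)\le\gamma_i .$$
There are at most $(2+\log(2m!/\gamma))^n$ choices of $(r,\gamma_1,\dots,\gamma_r)$. Fix one. For each sequence $B_1,\dots,B_r$, define the process
$$\chi_\ell=\begin{cases}\mathbf 1[y(B_1,\dots,B_T)\in I^m_\ell]&\text{if }r=T,\\[2pt]4\gamma^{-2}\sum_{B\in\Pi(B_1,\dots,B_r)}R_\ell\big(\mathbf 1_{S^-_{r+1}\cap B}\big)^2&\text{if }r<T.\end{cases}$$
Lemmas 12 and 14 give $\|\chi\|\le4C_m/\gamma^2$. On $\mathcal E$ with our fixed choice, the realized sequence has $\chi_\ell\ge1$. For $r<T$ this holds because the bad step has $R_\ell(\mathbf 1_{S_{r+1}})\ge p_\ell(S_{r+1})/2\ge\gamma/2$.

*The cancellation.* Call $i\le r$ *last* if $a_i$ does not occur among $a_{i+1},\dots,a_r$. Let $\gamma_i^-=\gamma_j$ for the latest $j<i$ with $a_j=a_i$, and let $\gamma_i^-=1$ if there is no such $j$.

Given $(\ell,w)$, the rows are independent. So a realized sequence begins with $B_1,\dots,B_r$ with probability at most $\prod_{i\text{ last}}p_\ell(S_i)$. Hence the conditional probability of $\mathcal E$ with our fixed choice is at most
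$$(2m!)^r\prod_{i\text{ last}}\gamma_i\ \sum_{B_1,\dots,B_r}\chi_\ell\prod_{i\le r}\mathbf 1[\mu_\ell(S_i^-)\le\gamma_i^-]\,\mathbf 1[\mu_\ell(S_i)\ge\gamma_i/2].$$
Apply (2) to the sums over $B_r,\dots,B_1$ in turn. This contributes the telescoping factor
$$\prod_{i\le r}\frac{2\gamma_i^-}{\gamma_i}=2^r\Big/\prod_{i\text{ last}}\gamma_i .$$
The bound above therefore has norm at most $(4m!)^r\cdot4C_m/\gamma^2$. Summing over the choices of $r$ and of the scales gives
$$(H+1)\,\frac\rho2\le\big(2+\log(2m!/\gamma)\big)^n\,(4m!)^n\,\frac{4C_m}{\gamma^2}.$$
Both $1/\rho$ and $1/\gamma$ are $2^{O(n\log n)}$, so $\log H=O(n\log n)$. □

We do not know whether the factor $\log n$ in Theorem 15 is necessary. The hierarchy is strict with reuse in either case, since Proposition 9 with row size $m+1$ costs exponentially less than this lower bound for row size $m$.
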